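# Sharing an Event Classifier Among Many Search Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A search engine can learn to recognize shifts in the intent of a query from side signals, with clicks as its only supervision. The known guarantee concerns a single query, but an engine serves many. We ask whether the cost of training the classifier is paid once or once per query. If the traffic is fixed in advance, it is paid once, however the $Q$ queries are interleaved. If the traffic can react to the displayed results and there are at least three results per query, the cost grows as $Q^{2/3}$. It does so until $Q$ reaches about $\Delta^{-3}$, where $\Delta$ is the gap in click probability, and grows linearly afterwards. For a fixed number of results and long horizons, we determine this cost up to constant factors for every finite concept class, provided the average query has a bounded number of shifts.

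## 1 Introduction

When a product recall is announced, hundreds of queries show the same symptoms within the hour: volume rises, users reformulate, and fresh news articles match. An engine that has never seen these symptoms must find out whether they mean that the best result has changed. It can do so only by showing results it believes to be worse. One would like to run this experiment on a few queries and apply the lesson to all.

Syed, Slivkins and Mishra [1] formalized the one-query problem as the *eventful bandit problem*. A shift in intent is an *event*, the side signals form a *context*, and an unknown concept from a class $\mathcal F$ determines which contexts are events. Their algorithm BWC tests every context that its classifier cannot rule out. Over $T$ rounds it has at most $d_{\mathcal F}$ false positives, where $d_{\mathcal F}$ is the *diameter* of the class, and each costs regret of order $\Delta^{-1}\log T$.

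Their experiments use a hundred queries, but their analysis treats one. Applied query by query, it charges for $Qd_{\mathcal F}$ false positives. Giving the copies of BWC a common classifier does not remove the factor $Q$. If an unfamiliar context reaches all queries at once, each starts a test before any test has finished.

**Contributions.** We determine the *price of a false positive*, meaning the coefficient of $d_{\mathcal F}$ in the optimal regret. The table assumes a fixed number $n$ of results, $\Theta(Q)$ events and gaps of order $\Delta$. The last two rows also assume $|\mathcal F|\le T^{O(1)}$.

| Setting | Price of a false positive |
|---|---|
| One copy of BWC per query [1] | $O(Q\,\Delta^{-1}\log T)$ |
| Oblivious traffic | $\Theta(\Delta^{-1}\log T)$ |
| Reactive traffic, $n=2$ | $O(\Delta^{-1}\log T)$ |
| Reactive traffic, $n\ge3$ | $\Theta\big(\Delta^{-1}(\log T+Q^{2/3}\log^{1/3}T)+Q\big)$ |

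For oblivious traffic, our meta-algorithm accepts any safe classifier and postpones tests by random amounts.

Reactive traffic defeats postponement, because a query can go quiet while it is being tested. The engine must then pool fragments of tests from queries whose click probabilities moved in different, unknown directions. Pooling of this kind usually has a square-root cost.

The exponent $2/3$ arises because the decision to go quiet may depend on the direction of the shift. For a parameter $u$, the traffic can allow about $u/\Delta$ exploratory impressions per query while keeping the engine's belief about the direction within $O(u\Delta)$ of even. Each impression then carries information $O(\Delta^4u^2)$. Balancing $Qu/\Delta$ against $\log T/(\Delta^4u^2)$ gives the exponent. Our main results are this lower bound and an algorithm that matches it against all reactive traffic.

## 2 Related Work

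The closest work is [1], from which we take the model, safe classifiers, the diameter, and the idea of labeling contexts by comparing two bandit runs. We know of no earlier analysis for more than one query. Without contexts, piecewise-stationary bandits have regret of order at least $\sqrt T$ [1, 2]. Li, Wu and Wang [3] treat many non-stationary bandits together, but theirs share reward parameters. Our queries share only the rule that says when rewards change.

General reductions for delayed feedback lose a factor that grows with the number of outstanding labels [4], which here can be $Q$. Our way of avoiding that loss adapts the exponential timers that Nonnenmacher and Biersack [5] use to suppress duplicate feedback in multicast.

The square-root cost of detecting many small shifts of unknown sign is classical [6]. In recent sequential tests for many streams, the streams are read in parallel [7] or chosen by the tester [8]. Ours are chosen by an informed adversary. That informative dropout can conceal an effect entirely is well known in survival analysis [9]. Our lower bound quantifies how long partial concealment can last.

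Both of our reactive bounds use saturating counters, a device from finite-memory hypothesis testing [10]. The last step in the proof of Theorem 2 is a one-sided form of a pigeonhole argument of Russo and Van Roy [11].

## 3 Problem Formulation and Preliminaries

There are $Q$ queries with $n$ results (*arms*) each. In round $t=1,\dots,T$, the environment chooses a query $q_t$, a context $x_t\in\mathcal X$ and a vector $p_t\in[0,1]^n$. The algorithm sees $q_t$ and $x_t$, displays an arm $i_t$, and observes a click $c_t\in\{0,1\}$ with mean $p_t(i_t)$.

Round $t$ is an *impression* of $q_t$. It is an *event* if $p_t$ differs from the vector at the previous impression of $q_t$. A first impression is not an event. A *concept* is a map $\mathcal X\to\{+1,-1,\texttt{null}\}$. As in [1], we assume the following.

- Some $f^*\in\mathcal F$, fixed in advance, has $f^*(x_t)=+1$ at events and $f^*(x_t)=-1$ in all other rounds.
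- Each $p_t$ is *$\Delta$-gapped*: its best arm exceeds all others by at least $\Delta$. Each event changes the best arm.
- There are at most $k$ events in total. Any $S$ consecutive impressions of one query contain at most one event.

Distances between vectors are in the maximum norm. By the second assumption, an event moves the click vector by at least $\Delta$. The parameters and $\mathcal F$ are known, with $T\ge2$ and $1\le Q,k\le T$.

The traffic is **oblivious** if the sequence $(q_t,x_t,p_t)$ is fixed in advance. It is **reactive** if each triple may depend on earlier arms and clicks and on the environment's own coins.

The regret is $R=\mathbb E\sum_t(\max_ip_t(i)-p_t(i_t))$. We mostly work with $M$, the expected number of *mistakes*, which are rounds in which a suboptimal arm is displayed. Always $\Delta M\le R\le M$. If all gaps lie in $[\Delta,4\Delta]$, as they do in our lower bounds, then $R=\Theta(\Delta M)$. **Constants in $O(\cdot)$ may depend polynomially on $n$**, which we regard as fixed.

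The diameter $d_{\mathcal F}$ is the length of the longest sequence $y_1,y_2,\dots$ of contexts admitting concepts $f_j\in\mathcal F$ with $f_j(y_j)=+1$ and $f_j(y_i)=-1$ for all $i<j$. We also write
$$K=\min(k,Q),\qquad \Lambda=\ln(T|\mathcal F|).$$

## 4 Bandits with a Shared Classifier

This section treats oblivious traffic. A query that sees a suspicious context first waits, in the hope that another query will settle the matter. The longer it waits, the likelier it becomes to run the test itself.

### 4.1 The meta-algorithm

We use two components, `classifier` and `bandit`. The predictions of `classifier` are determined by the negative examples it has been fed.

**Definition 1.** `classifier` is *safe* if, as long as it is fed only true negatives, it predicts positive on every $x$ with $f^*(x)=+1$. Its *FP-complexity* $d_{\rm FP}$ is the largest number of true negatives it can be fed, if each is predicted positive when fed. `bandit` is *$L$-identifying* if, after $L$ rounds on a fixed $\Delta$-gapped vector, it names the best arm with probability at least $1-T^{-2}$.

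The classifier `SafeCl` of [1] predicts positive on $x$ if some concept is positive on $x$ and negative on all examples fed so far. It is safe, and $d_{\rm FP}\le d_{\mathcal F}$. Playing the arms in turn is $L$-identifying with $L=O(\Delta^{-2}\log T)$.

> **Algorithm 1.** All queries share `classifier`. Each query cuts its own impressions into *blocks* of length $2L$. It keeps an *incumbent* arm, initially none, and a list of *pending* contexts.
>
> 1. At every impression, add the context to the list. Then delete every listed context on which `classifier` now predicts negative.
> 2. At the first impression of a block, let the *level* $\ell$ be the age in blocks of the oldest pending context, with $\ell=0$ if none comes from an earlier block. If there is no incumbent, run a *forced* test. Otherwise run an *optional* test with probability $\pi_\ell$, where $\pi_0=0$ and $\pi_\ell=\min(1,2^{\ell-1}/Q)$ for $\ell\ge1$.
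> 3. In a block without a test, display the incumbent.
> 4. In a test, run a fresh `bandit` on each half of the block, obtaining arms $a'$ and $a''$. When the block ends:
>    - Remove all pending contexts that arrived up to its *midpoint*, the $L$-th impression.
>    - If $a'$ and $a''$ both equal the incumbent, go through the removed contexts and feed to `classifier` each one that it still predicts positive.
>    - Set the incumbent to $a'$ if $a'=a''$, and to none otherwise.

### 4.2 Provable guarantees

**Theorem 1.** *Let the traffic be oblivious, let $J=\lceil\log_2Q\rceil+1$, and let $S\ge2L(J+1)$. With a safe `classifier` and an $L$-identifying `bandit`, Algorithm 1 has*
$$M=O\big(L\,(Q+d_{\rm FP}+kJ)\big).$$

*Remark.* If an event-free run of `bandit` has regret at most $R_0(L)$, the same proof gives $R=O((Q+d_{\rm FP})R_0(L)+kJL)$ for arbitrary gaps.

*Proof.* Call an execution *good* if every completed run of `bandit` on a constant vector names the best arm. This fails with probability at most $1/T$, which adds at most $1$ to the expectation of each count below.

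*Correctness in a good execution.* A block contains at most one event, so the click vector equals its midpoint value throughout one of the two halves. Hence, if $a'=a''$, this arm is best at the midpoint. If $a'\ne a''$, the block contains an event.

We show by induction that only true negatives are fed. While this holds, step 1 never deletes the context of an event. Consider a test with midpoint $\tau'$ and incumbent $a$. The arm $a$ was best at the midpoint $\tau$ of the query's previous test, and all of the query's events in $(\tau,\tau']$ are pending.

Since $\pi_J=1$, pending contexts always lie in the query's last $J+1$ blocks. So $(\tau,\tau']$ contains at most one of its events, and contains one exactly when $a$ is not best at $\tau'$. Contexts are fed only when $a$ is best at $\tau'$, which completes the induction.

It follows that at most $d_{\rm FP}$ contexts are fed. At most $k$ tests have $a'\ne a''$, and at most $k$ optional tests have $a'=a''\ne a$. There are at most $Q+k$ forced tests. A mistake outside a test requires a pending event, so there are at most $2L(J+1)k$ such mistakes.

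*Counting optional tests.* Let $\pi(B)$ be the probability with which block $B$ starts an optional test, and let it be zero if the test is forced. Call $B$ *open* if it is complete and, after step 1 of its last impression, a context from an earlier block is still pending.

Draw all randomness in advance, including a click for each round and arm. A query feeds nothing before its block ends, queries interact only through `classifier`, and the traffic is fixed. Therefore neither $\pi(B)$ nor the openness of $B$ depends on the coin of $B$. Thus
$$U:=\mathbb E\sum_{B\text{ open}}\pi(B)=\mathbb E[\text{number of optional tests in open blocks}].$$
Each such test either feeds a context or fails to confirm the incumbent. Hence $U\le d_{\rm FP}+2k+1$.

We now bound $\mathbb E\sum_B\pi(B)$.

- A block of level $\ell\ge2$ follows an untested open block of level at least $\ell-1$. These blocks contribute at most $2U$.
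- Open blocks of level 1 contribute at most $U$.
- A block of level 1 that is not open is either incomplete or spans a moment at which `classifier` is fed. A good execution has at most $Q(d_{\rm FP}+1)$ such blocks, each with $\pi(B)\le1/Q$.

So the expected number of optional tests is at most $3U+d_{\rm FP}+2$. Each test makes at most $2L$ mistakes. ∎

## 5 Bandits with Pooled Evidence

Under reactive traffic, whether a block is completed can depend on whether it is a test, and the proof above fails. We therefore stop labeling individual contexts. Instead, every exploratory impression contributes a little evidence for or against concepts. In this section $\mathcal F$ is finite.

### 5.1 The meta-algorithm

The evidence comes from a component called `scorer`, which is initialized with a *reference* vector $r\in[0,1]^n$. In each step a uniformly random arm is displayed. Then `scorer` reads the arm and the click, updates its state, and outputs a score $Y$.

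Scores should drift down before an event and up after it. The drift need not be correct in every state, and a potential function measures how much an adversary can gain by stopping at a chosen moment. Let $\eta=\Delta/(10\sqrt n)$.

**Definition 2.** For $\gamma,m>0$, `scorer` is *$(\gamma,m)$-separating* if the following holds. Let $p^\circ$ be $\Delta$-gapped and within $\eta$ of $r$. Suppose clicks follow a vector $p$ that either equals $p^\circ$ (put $\sigma=-1$) or is $\Delta$-gapped with a different best arm (put $\sigma=+1$). Then there are a number $\gamma'\ge\gamma$ and a function $\phi$ of the state with
$$\|\phi\|_\infty\le\tfrac m{16}\sqrt{\gamma\gamma'}$$
such that, from every state, $Z=\sigma Y+\phi(\text{new state})-\phi(\text{old state})$ satisfies $|Z|\le8$ and $\mathbb EZ\ge\gamma'$.

Set $L=\lceil5n^2\eta^{-2}\ln(2nT^2)\rceil=O(\Delta^{-2}\log T)$ and
$$\rho=\frac Kk,\qquad w(a)=\min\{1,\rho(e^{a/m}-1)\},\qquad\theta=\frac{128\Lambda}\gamma+\frac{Km\gamma}4 .$$
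The *estimate* from $L$ impressions with uniformly random arms is the vector with coordinates $\frac nL\sum_sc_s\mathbf 1\{i_s=i\}$, truncated to $[0,1]$.

Each query divides its impressions into *episodes*. An episode begins with $2L$ *calibration* impressions, in which arms are uniformly random. The $L$-th of these is the *anchor*. If the estimates from the two halves are more than $2\eta/3$ apart, the episode ends. Otherwise the first estimate becomes the reference $r$ of a fresh `scorer`.

A concept *flags* an impression if it is positive on some context of that episode after the anchor, up to and including the current one. Initially all concepts are *live*, and the evidence $V(f,g)$ against $f$ in favor of $g$ is zero.

> **Algorithm 2.** In round $t$:
>
> 1. Discard every concept that is `null` on $x_t$ or has now been positive in more than $k$ rounds.
> 2. If $q_t$ is calibrating, continue the calibration.
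> 3. Otherwise, if no live concept flags the impression, display the best arm of $r$.
> 4. Otherwise *probe*: display a uniformly random arm and obtain a score $Y_t$.
>    - For all live $f,g$ such that $g$ flags and $f$ does not, add $w(a)Y_t$ to $V(f,g)$ and subtract it from $V(g,f)$. Here the current probe is the $a$-th of this episode on which their flags disagree.
>    - Simultaneously discard all $f$ with $V(f,g)>\theta$ for some live $g$.
>    - If the episode has at least $L$ probes and the estimate from the last $L$ is more than $\Delta/2$ from $r$, end the episode.

### 5.2 Provable guarantees

**Theorem 2.** *Let the traffic be reactive and $S\ge2L$. Let `scorer` be $(\gamma,m)$-separating, and put $\bar m=m\ln(1+k/K)$. Then Algorithm 2 has*
$$M=O\Big((Q+k)L+k\bar m+d_{\mathcal F}\Big(\frac\Lambda{\gamma^2}+K\bar m\Big)\Big).$$

*Remark.* The term $\Lambda/\gamma^2$ pays for noise in the scores. The term $K\bar m$ pays for queries that go quiet at unfavorable moments. Section 6 trades one against the other.

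*Overview of the proof.* We show that $V(f,f^*)$ grows with the weighted number of probes on which $f$ and $f^*$ disagree, up to an error of $\theta$. This keeps $f^*$ live, so every event is followed by probes and is soon detected. It also limits the number of unnecessary probes that any live concept has flagged. The diameter turns this limit into a bound on all unnecessary probes.

*Full proof.* The variables $nc_s\mathbf 1\{i_s=i\}-p_s(i)$, over rounds with a uniformly random arm, are martingale differences with range $n$. Apply the Azuma–Hoeffding inequality to each arm and each possible first round of an estimate. With probability at least $1-1/T$, every estimate is within $\eta/3$ of the average click vector over its impressions. This has three consequences.

**(a)** Every reference is within $\eta$ of the click vector $p^\circ$ at its anchor. Indeed, the vector equals $p^\circ$ throughout one half of the calibration.

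**(b)** An episode ends only if it contains an event. If it ends at a probe, it contains an event after its anchor, since $4\eta/3<\Delta/2$. In particular there are at most $Q+k$ episodes.

**(c)** An episode ends once it has had $L$ probes at which exactly one event has occurred since the anchor, since $\Delta-4\eta/3>\Delta/2$.

Call a probe *regular* if its reference is within $\eta$ of $p^\circ$ and its query has had at most one event since the anchor. Fix a choice of $(\gamma',\phi)$ in Definition 2 for each triple $(r,p^\circ,p)$. This defines $\sigma_s$, $\gamma'_s$ and $Z_s$ for every regular probe $s$, and $\sigma_s=+1$ exactly when $f^*$ flags.

For $f\in\mathcal F$, let $w_s(f)=w(a)$ if $s$ is regular and is the $a$-th probe of its episode on which $f$ and $f^*$ disagree. Let $w_s(f)=0$ otherwise, and put $W_t(f)=\sum_{s\le t}w_s(f)$. These weights are determined before the arm is drawn. By Hoeffding's lemma, for $\lambda=\gamma/128$,
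$$\exp\Big(-\lambda\sum_{s\le t}w_s(f)(Z_s-\gamma'_s)-32\lambda^2W_t(f)\Big)$$
is a supermartingale. By Ville's maximal inequality and a union bound, with probability at least $1-1/T$,
$$\sum_{s\le t}w_s(f)Z_s\ \ge\ \sum_{s\le t}w_s(f)\gamma_s'-\frac\gamma4W_t(f)-\frac{128\Lambda}\gamma\qquad\text{for all }f,t.\tag1$$
The two failure probabilities add at most $2$ to $M$. From now on we assume (a)–(c) and (1), and argue deterministically.

**Claim 1.** *For all integers $N\ge1$ and all $\gamma'\ge\gamma$,*
$$\frac m8w(N)\sqrt{\gamma\gamma'}\le\frac{\gamma'}2\sum_{a=1}^Nw(a)+\frac{m\rho\gamma}8 .$$

Write $v=w(N)$ and $x=\ln(1+v/\rho)$, so that $mx\le N$. Since $w$ is nondecreasing and $y-\ln(1+y)\ge y^2/(2+2y)$ for $y\geq 0$,
$$\sum_{a=1}^Nw(a)\ge\int_0^{mx}\rho(e^{a/m}-1)\,da=m(v-\rho x)\ge\frac{mv^2}{2(\rho+v)}.$$
If $v\ge\rho$, this is at least $mv/4$, which suffices. If $v<\rho$, it is at least $mv^2/(4\rho)$, and we use $v\sqrt{\gamma\gamma'}\le\gamma'v^2/\rho+\rho\gamma$. This proves the claim.

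**Claim 2.** *Suppose all probes up to and including probe $t$ are regular, and $f$ and $f^*$ are live when the evidence is updated in round $t$. After the update,*
$$V(f,f^*)\ge\tfrac\gamma4W_t(f)-\theta .$$

We have $V(f,f^*)=\sum_{s\le t}w_s(f)\sigma_sY_s$. A concept that starts flagging continues until the episode ends. So within an episode the disagreements form one *run* of consecutive probes, on which the click vector, $\gamma'$ and $\phi$ are constant. By step 1, there are at most $2k$ runs.

Let $\phi_0,\dots,\phi_N$ be the successive potentials along a run of length $N$. Summation by parts gives
$$\sum_{a=1}^Nw(a)(\phi_a-\phi_{a-1})\le2w(N)\|\phi\|_\infty\le\frac m8w(N)\sqrt{\gamma\gamma'}.$$
Apply Claim 1 to each run and subtract the results from (1):
$$V(f,f^*)\ge\frac12\sum_{s\le t}w_s(f)\gamma'_s-\frac\gamma4W_t(f)-\frac{128\Lambda}\gamma-\frac{2km\rho\gamma}8 .$$
Since $\gamma_s'\ge\gamma$ and $k\rho=K$, the claim follows.

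**Claim 3.** *All probes are regular, and $f^*$ is never discarded.*

Assume this holds before round $t$. Step 1 never discards $f^*$. Suppose $t$ is a probe and its query has had two events since the anchor. Consider the $2L$ impressions of that query starting with the first event. They all precede the second event. At most $L$ are calibration impressions, and the rest were probes because $f^*$ flagged them. By (c) the episode would have ended, a contradiction.

Together with (a), this shows that $t$ is regular. Claim 2 then gives $V(f^*,f)=-V(f,f^*)\le\theta$ for all live $f$, so $f^*$ survives. This proves the claim.

We can now count mistakes. Step 3 makes none, because there $f^*$ does not flag, so $p_t=p^\circ$, and $2\eta<\Delta$. Calibrations take at most $2L(Q+k)$ rounds. By (c), at most $kL$ probes are flagged by $f^*$.

Call the remaining probes *false*. Let $A=\lfloor\bar m\rfloor$, so that $w(a)=1$ for integers $a>A$. In each episode with an event after its anchor, call the last $A$ false probes *late* (all of them, if there are fewer). There are at most $kA$ late probes. Call all other false probes *early*.

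For each early probe $t$, choose a live concept $f_t$ that flags it, and a context $y_t$ of its episode that causes this flag. Say that $t$ *conflicts* with an early probe $s<t$ if $f_t(y_s)\ne-1$. By step 1 this means $f_t(y_s)=+1$, so $s$ lies in a run on which $f_t$ flags and $f^*$ does not. We count the conflicts of $t$ run by run.

- Suppose the run's episode ended before $t$, and the run has length $N$. The run consists of the last $N$ false probes of the episode. By (b), exactly $\max(N-A,0)$ of them are early, which is at most the run's total weight.
- Otherwise the episode is still in progress. The run's length before $t$ is at most $A$ plus its weight before $t$. There are at most $K$ such runs, since each query has one current episode and $f_t$ has been positive at most $k$ times.

So $t$ has at most $W_{t-1}(f_t)+KA$ conflicts. Since $f_t$ survived every earlier comparison with $f^*$, Claim 2 gives $W_{t-1}(f_t)\le8\theta/\gamma$.

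Color the early probes greedily, in order, with at most $8\theta/\gamma+KA+1$ colors so that conflicting probes get different colors. Within a color, $f_t(y_t)=+1$ and $f_t(y_s)=-1$ for $s<t$. Each color therefore has at most $d_{\mathcal F}$ probes. The number of early probes is at most
$$d_{\mathcal F}\big(1024\Lambda/\gamma^2+2Km+KA+1\big).$$
Since $m=O(\bar m)$ and $\gamma\le8$, the theorem follows. ∎

## 6 Separating Scorers

### 6.1 Two arms

With two arms, the direction of a shift is known. Output $Y=-c$ if the displayed arm is the best arm of $r$, and $Y=c$ otherwise. Then $\mathbb E[\sigma Y]\ge\Delta/2$. Taking $\phi=0$, this scorer is $(\Delta/2,m)$-separating for every $m>0$.

### 6.2 Any number of arms

With more arms, a given arm may move up or down, so the scorer has to guess the direction as it goes. Fix an integer $1\le u\le1/\Delta$ and let
$$\gamma=\frac{\Delta^2u}{48n},\qquad m=\frac{1152\,n^2u}\Delta .$$

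> **Counter scorer.** Keep a counter $z_i\in\{-u+\frac12,-u+\frac32,\dots,u-\frac12\}$ for each arm, initially $\frac12$. On arm $i$ and click $c$, draw $\xi\in\{\pm1\}$ with mean $c-r(i)$. Output $Y=\operatorname{sgn}(z_i)\,\xi-2\gamma$. Then add $\xi$ to $z_i$, unless that would leave the range.

**Theorem 3.** *The counter scorer is $(\gamma,m)$-separating.*

We first treat a single counter $z$. For a function $\psi$ of the counter, define the *drift* as $\mathbb E[\operatorname{sgn}(z)\xi+\psi(z_{\rm new})-\psi(z)]$.

**Claim 4.** *Let $\mathbb E\xi=\mu$ and $h=\min(|\mu|u,2)$.*

1. *Some $\psi$ with increments of size at most $2|\mu|u$ has drift at most $2\mu^2u$ in every state.*
2. *Some $\psi$ with increments of size at most $3h$ has drift at least $h^2/(4u)$ in every state.*

*In both cases $\|\psi\|_\infty$ is at most $u$ times the bound on the increments.*

*Proof.* By symmetry assume $\mu\ge0$. Set $\psi(\frac12)=0$, which gives the last statement. We specify the increments $\chi(j)=\psi(j+\frac12)-\psi(j-\frac12)$ for integers $|j|<u$, and put $\chi(\pm u)=0$. With $\chi_\pm=\chi(z\pm\frac12)$, the drift in every state, including the two end states, is
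$$\mu\operatorname{sgn}(z)+\tfrac12(\chi_+-\chi_-)+\tfrac\mu2(\chi_++\chi_-).\tag2$$
For $\chi(j)=2\mu(u-|j|)(1-\kappa j)$, we have $\frac12(\chi_+-\chi_-)=-\mu\operatorname{sgn}(z)+\mu\kappa(2|z|-u)$. So (2) equals
$$\mu\kappa(2|z|-u)+\tfrac\mu2(\chi_++\chi_-).$$
Taking $\kappa=0$ gives drift $2\mu^2(u-|z|)$, which proves part 1.

For part 2 with $\mu u\le2$, take $\kappa=\mu/4$, so that $\frac12\le1-\kappa j\le\frac32$. Then $0\le\chi\le3h$, and the drift is at least
$$\tfrac14\mu^2(2|z|-u)+\mu^2(u-|z|)\ge\tfrac14\mu^2u=h^2/(4u).$$

If $\mu u>2$, take instead $\chi(j)=\min(2,\mu(u-j))$ for $j>-u$. For $z>0$ we have $\chi_+-\chi_-\ge-\mu$, so (2) is at least $\mu/2$. For $z<0$ we have $\chi_+=2\ge\chi_-$, so (2) is at least $-\mu+(1+\mu)-(1-\mu)=\mu$. Both exceed $1/u=h^2/(4u)$. ∎

*Proof of Theorem 3.* The counter of arm $i$ has $\mu_i=p(i)-r(i)$. In both cases below, $|Y|\le2$ and $\phi$ changes by at most $6$ per step, so $|Z|\le8$.

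Suppose $\sigma=-1$, so all $|\mu_i|\le\eta$. Let $\phi=-\sum_i\psi_i(z_i)$ with $\psi_i$ from part 1, and let $\gamma'=\gamma$. Then
$$\mathbb EZ\ge2\gamma-2\eta^2u\ge\gamma,\qquad\|\phi\|_\infty\le2n\eta u^2\le\tfrac32n\Delta u^2=\tfrac m{16}\gamma .$$

Suppose $\sigma=+1$. Some $|\mu_i|\ge\Delta/2$, so $h:=\max_i\min(|\mu_i|u,2)\ge\Delta u/2$. Let $\phi=\sum_i\psi_i(z_i)$ with $\psi_i$ from part 2, and let $\gamma'=h^2/(12nu)\ge\gamma$. Then
$$\mathbb EZ\ge\frac{h^2}{4nu}-2\gamma\ge\gamma',\qquad\|\phi\|_\infty\le3nuh=\tfrac m{16}\sqrt{\gamma\gamma'}.\qquad∎$$

## 7 Upper and Lower Bounds

We now insert these scorers into Algorithm 2. Let $\bar K=K\ln(1+k/K)$, which is $\Theta(K)$ when $k=O(Q)$.

**Theorem 4.** *Let $\mathcal F$ be finite, the traffic reactive, and $S\ge2L$ with $L$ as in Section 5. With a suitable scorer, Algorithm 2 has*
$$M=O\left(\frac{(Q+k)\log T}{\Delta^2}+d_{\mathcal F}\Big(\frac{\Lambda+\bar K^{2/3}\Lambda^{1/3}}{\Delta^2}+\frac{\bar K}\Delta\Big)\right).$$
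*For $n=2$ the terms containing $\bar K$ can be dropped.*

*Proof.* For $n=2$, use Section 6.1 with $m=k^{-2}$. In general, use the counter scorer. Then $k\bar m=O(kL)$, and the coefficient of $d_{\mathcal F}$ in Theorem 2 is
$$O\Big(\frac\Lambda{\Delta^4u^2}+\frac{\bar Ku}\Delta\Big).$$
Let $\beta=\min\{1,(\Lambda/\bar K)^{1/3}\}$ and $u=\max\{1,\lfloor\beta/\Delta\rfloor\}$. The bound follows from $\beta/(2\Delta)\le u\le1+\beta/\Delta$. ∎

*Remark.* Margin classes can be made finite. For example, round the $D$-dimensional rectangles with margin $\delta$ of [1] outward to a grid of width $\delta/2$, and halve the margin. The new class still contains an event oracle. It has diameter $O(D/\delta)$ by [1, Claim 2], and $\Lambda=O(\log T+D\log(2/\delta))$.

The matching lower bounds hold for every concept class.

**Theorem 5.** *Let $n\ge3$, $\Delta\le1/8$ and $3\le d_{\mathcal F}<\infty$. Put $H=Q+k+d_{\mathcal F}$, and assume $T\ge(H/\Delta)^{10}$ and $S\le\sqrt T$. For every algorithm:*

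*(i) some oblivious instance has $M=\Omega(H\Delta^{-2}\log T)$;*

*(ii) some reactive instance has*
$$M=\Omega\Big(d_{\mathcal F}\Big(\frac{K^{2/3}\log^{1/3}T}{\Delta^2}+\frac K\Delta\Big)\Big).$$

*All gaps in these instances lie in $[\Delta,4\Delta]$. In (ii), only the choice of the next query reacts to the algorithm.*

*Proof.* Both bounds are $O(T^{1/5}\log T)$, so we may assume that the algorithm has $M\le T^{1/4}$ on all the instances below. Let $d=d_{\mathcal F}$, and take $y_1,\dots,y_d$ and $f_1,\dots,f_d$ from the definition of the diameter. The context is $y_1$ unless stated otherwise. A *window* consists of $N=\lceil\sqrt T\rceil$ consecutive rounds. After its last window, each instance continues without events. Let
$$p^0=(\tfrac12+\Delta,\tfrac12,\dots,\tfrac12),\qquad\epsilon=4\Delta\le\tfrac12 .$$

We use the following standard change of measure. Let $P_0$ and $P_1$ be the laws of the transcript, through the end of some window, under two instances. Suppose $P_0(E)\ge\frac14$, and $E$ implies at least $N/2$ mistakes in the second instance. Then $P_1(E)\le2T^{-1/4}$ by Markov's inequality. Since $\ln T\ge36$,
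$$\mathrm{KL}(P_0\|P_1)\ge P_0(E)\ln\frac1{P_1(E)}-\ln2\ge\frac{\ln T}{32}.\tag3$$
Also, the divergence $\mathrm{KL}$ of a uniform sign from a sign with mean $x$, where $|x|\le\frac12$, is $-\frac12\ln(1-x^2)\le x^2$.

*Part (i).* Consider three base instances, all with oracle $f_d$.

- There are $Q$ windows, each consisting of the first impressions of a new query, with vector $p^0$.
- One query has an initial impression with vector $p^0$, followed by $k$ windows. Each opens with an event, with context $y_d$, that swaps the means of arms 1 and 2.
- One query has an initial impression followed by $d-2$ windows, which open with contexts $y_2,\dots,y_{d-1}$. The vector is always $p^0$.

Fix a window in any of them. Form a second instance by raising arm 3 to $\frac12+2\Delta$ from the start of that window and omitting all later windows. It is legal: in the third case its oracle is $f_j$, where $y_j$ opens the window.

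Apply (3), with $E$ the outcome that arm 3 is shown in at most half of the window. By Markov's inequality $P_0(E)\ge\frac34$. Each display of arm 3 in the window contributes at most $\epsilon^2$ to the divergence. So the base instance has at least $\ln T/(32\epsilon^2)$ expected mistakes in each window. Summing over windows proves (i).

*Part (ii).* For $Q=1$ the bound follows from (i). Otherwise let $K'=\min(k,Q-1)\ge K/2$, and put
$$\beta=\Big(\frac{\ln T}{K'}\Big)^{1/3},\qquad u=\Big\lfloor\frac\beta\epsilon\Big\rfloor,\qquad b=\frac{1+\epsilon}{1-\epsilon},\qquad\nu=1-\frac1b\le2\epsilon .$$

Instance $\mathcal I_0$ has oracle $f_d$, no events, and vector $p^0$ throughout. Each query is issued once, and then come windows $j=2,\dots,d-1$. At the start of each window, queries $1,\dots,K'$ become *active*, and each gets a counter $z=0$. The first $K'$ rounds of window $j$ issue these queries once each, with context $y_j$. Each later round issues the lowest-numbered active query, or query $Q$ if none is active.

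A *step* is a round in which an active query is shown arm 2 or 3. Let $\xi=2c-1$ for arm 2 and $\xi=1-2c$ for arm 3. If $|z+\xi|\le u$, add $\xi$ to the query's counter. Otherwise the counter stays put, and we call the step an *overflow*. In $\mathcal I_0$, an overflow makes the query inactive with probability $\nu\,b^{u+1}/(1+b^{u+1})$.

Instance $\mathcal I_j$ has oracle $f_j$ and ends its windows with window $j$. It differs from $\mathcal I_0$ in that window in two ways.

- Each query $q\le K'$ has an independent uniform sign $s_q$. Its impression with context $y_j$ is an event, which moves arms 2 and 3 to $\frac12+2s_q\Delta$ and $\frac12-2s_q\Delta$.
- An overflow makes $q$ inactive with probability $\nu$ if $\xi=s_q$, and never otherwise.

Let $X_j$ be the expected number of steps in window $j$ under $\mathcal I_0$, where every step is a mistake. Include deactivations in the transcript. Appendix A proves
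$$\mathbb E_{\mathcal I_0}[\text{deactivations in window }j]\le\frac{2\epsilon X_j}{2u+1},\qquad\mathrm{KL}(\mathcal I_0\|\mathcal I_j)\le\epsilon^4u^2X_j,\tag4$$
where the divergence is between transcripts through window $j$.

Suppose first that under $\mathcal I_0$ all $K'$ queries become inactive in window $j$ with probability at least $\frac12$. Then (4) gives
$$X_j\ge\frac{K'(2u+1)}{4\epsilon}\ge\frac14\max\Big\{\frac{K'}\epsilon,\frac{K'\beta}{\epsilon^2}\Big\}.$$

Otherwise, let $E$ be the outcome that some query stays active throughout window $j$ and arm 1 is shown in at least half of it. Under $\mathcal I_0$ its probability is at least $\frac12-2T^{-1/4}\ge\frac14$. On $E$, query $Q$ is not issued in the window, so under $\mathcal I_j$ every display of arm 1 there is a mistake.

Now (3) and (4) give $\epsilon^4u^2X_j\ge\ln T/32$. In particular $u\ge1$, so $\beta\ge\epsilon$, and
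$$X_j\ge\frac{\ln T}{32\epsilon^2\beta^2}=\frac{K'\beta}{32\epsilon^2}=\frac1{32}\max\Big\{\frac{K'}\epsilon,\frac{K'\beta}{\epsilon^2}\Big\}.$$
Since $K'\beta=K'^{2/3}\ln^{1/3}T$, summing over the $d-2$ windows of $\mathcal I_0$ proves (ii). ∎

**Corollary 6.** *Assume the hypotheses of Theorems 4 and 5, with $k=O(Q)$ and $|\mathcal F|\le T^{O(1)}$. Over reactive instances with gaps in $[\Delta,4\Delta]$, the minimax regret is*
$$\Theta\left(\frac{(Q+d_{\mathcal F})\log T}\Delta+d_{\mathcal F}\Big(\frac{k^{2/3}\log^{1/3}T}\Delta+k\Big)\right).$$
*With no upper limit on the gaps, the minimax number of mistakes is this quantity divided by $\Delta$.*

The basic experimental setup of [1] has $k\le Q$: a tenth of the queries shift, at most ten times each.

## 8 Future Work

Two logarithmic gaps remain. The coefficient of $k$ in Theorem 1 exceeds the lower bound by a factor of order $\log Q$. When $k\gg Q$, Theorem 4 has $Q\log(k/Q)$ where the lower bound has $Q$. We have also not determined the optimal dependence on $n$, or the optimal regret when the gaps have very different sizes.

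Algorithm 2 enumerates the concept class, and its bound involves $\log|\mathcal F|$. It would be useful to know whether reactive traffic can be handled with only black-box access to a safe classifier, as oblivious traffic can.

Finally, our reactive instance responds to a single click, whereas real traffic responds with a lag. Finding the price of a false positive as a function of that lag would show which of our two regimes better describes a deployed engine.

## A Details for the proof of Theorem 5(ii)

**Claim 5.** *Under $\mathcal I_0$, the expected number of deactivations in window $j$ is at most $2\epsilon X_j/(2u+1)$.*

*Proof.* Under $\mathcal I_0$ each $\xi$ is uniform given the past, so $\mathbb E[(z+\xi)^2-z^2]=1$. An overflow cancels an increase of $2u+1$ in $z^2$. At the end of the window, therefore,
$$0\le\mathbb E\sum_qz_q^2=X_j-(2u+1)\,\mathbb E[\text{overflows}].$$
Each overflow causes a deactivation with probability at most $\nu\le2\epsilon$. ∎

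**Claim 6.** $\mathrm{KL}(\mathcal I_0\|\mathcal I_j)\le\epsilon^4u^2X_j$.

*Proof.* Under $\mathcal I_j$, the likelihood of the signs given the transcript factors over queries. We show by induction that an active query with counter $z$ has posterior odds $b^z$ for $s_q=+1$.

Only steps affect these odds. Given $s_q$, the variable $\xi$ has mean $s_q\epsilon$, so observing it multiplies the odds by $b^\xi$. This settles steps that do not overflow. At an overflow, the odds for $s_q=\xi$ rise from $b^u$ to $b^{u+1}$. Staying active then multiplies them by $1-\nu=1/b$, which restores $b^u$. This completes the induction.

The same calculation shows that, given the transcript, an overflow causes deactivation under $\mathcal I_j$ with probability $\nu b^{u+1}/(1+b^{u+1})$. This equals the probability under $\mathcal I_0$. The queries, contexts, arms, and clicks outside the steps of window $j$ also have identical conditional laws in the two instances.

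So in the chain rule for the divergence, only the variables $\xi$ of window $j$ contribute. Each is uniform under $\mathcal I_0$. Under $\mathcal I_j$ its conditional mean is
$$\epsilon\,\frac{b^z-1}{b^z+1}=\epsilon\tanh(z\operatorname{artanh}\epsilon).$$
Since $\tanh$ is odd and is subadditive on $[0,\infty)$, this mean has absolute value at most $\epsilon^2u$. It is also at most $\frac12$ in absolute value. Each step therefore contributes at most $\epsilon^4u^2$. ∎
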